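# Optimal Pairwise Resource Allocation in Open Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest error with which a network can track the solution of a resource allocation problem when agents are replaced over time and resources move only along randomly activated edges. First, we show that the best centralized rule is governed by the square root of a reweighted Laplacian. This gives the exact optimal steady-state error for every connected graph and every replacement process that is independent of the activations. Second, we construct a distributed algorithm whose error exceeds this optimum by a factor that is quadratic in the condition number of the costs and polylogarithmic in that of the graph. The guarantee holds even against a controller that knows all future cost functions. Third, we find the order of the optimal error when newcomers are chosen adversarially. On a ring of $n$ agents, the worst-case error per agent can be made to vanish exactly when there are $o(n^{-1})$ replacements per interaction, whereas random coordinate descent requires $o(n^{-2})$.

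**Index Terms:** Open multi-agent systems, distributed optimization, resource allocation, performance limitations.

## I. Introduction

In a resource allocation problem, $n$ agents with weights $a_i>0$ share a budget $b\in\mathbb R^d$ so as to minimize the sum of their costs:
$$\min_x\ f(x)=\sum_{i=1}^n f_i(x_i)\qquad\text{subject to}\qquad\sum_{i=1}^n a_ix_i=b.\tag{1}$$
Economic dispatch in power networks is a standard example. In an *open* system, agents are replaced while the algorithm runs. The minimizer then keeps moving, and an algorithm is judged by its long-run distance to it.

Monnoyer de Galland, Vizuete, Hendrickx, Panteley and Frasca [1] study this setting for the Random Coordinate Descent algorithm (RCD) of [2], in which the endpoints of a random edge trade according to their gradients. They prove contraction in the norm induced by the pseudoinverse of a scaled Laplacian $L_p$ and deduce an upper bound on the steady-state error. Such a bound does not say how much of the error is due to RCD and how much is imposed by the network. We therefore ask: *what is the smallest error that any algorithm can achieve with the same interactions, and which matrix then takes the place of $L_p$?*

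An algorithm faces two obstacles. Resources must wait for the right edges and pass through intermediate agents, which hold wrong amounts in the meantime. In addition, two interacting agents know little about the rest of the system. We compute the cost of the first obstacle exactly and show that the second adds at most a polylogarithmic factor.

### A. Performance of open multi-agent systems

Work on optimization in open systems mostly analyzes specific methods. Examples are the stability of decentralized gradient descent [3], the regret of RCD [4], and a sweeping method for quadratic costs coupled in time [5]. The closest work on arbitrary algorithms is [6], which derives lower bounds for average consensus from the age of the information available to each agent. No resource has to be transported in that problem, so its bounds are of a different nature from ours.

In closed systems, gossip can be accelerated by polynomial iterations [7] or by letting local variables follow differential equations between activations [8]. We borrow the latter device. Those methods update all agents outside of pairwise interactions, and their guarantees concern fixed data.

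The quadratic value function below comes from the theory of linear systems with random parameters [9]. Square roots of Laplacians also arise in deterministic linear-quadratic consensus [10]. Aiming at a discounted forecast of a moving target is familiar from optimal trading [11], and our edge weights are analogous to Lewis weights [12].

### B. Contribution

We associate with the network a matrix $D$, the square root of a reweighted Laplacian, and prove three results.

1. Theorem 1 gives the exact optimal error over all pairwise algorithms in terms of $D$.
2. Theorem 2 shows that one distributed algorithm attains this optimum up to a factor $O(\kappa^2\log^4(2\lambda_n/\lambda_2))$, simultaneously for all replacement processes that are independent of the activations. Here $\kappa$ is the condition number of the costs, and $\lambda_2,\lambda_n$ are the extreme nonzero eigenvalues of $L_p$.
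3. Theorem 3 gives matching upper and lower bounds on the optimal error under adversarial replacements.

To our knowledge, neither the optimal error nor an algorithm provably close to it was previously known on general graphs.

Section II states the problem. Section III constructs $D$, and Section IV derives the optimal error. Section V presents the distributed algorithm, Section VI treats adversarial replacements, and Section VII concludes.

## II. Problem Statement

### A. Notation

An allocation is an $n\times d$ matrix $x$ with rows $x_i$. We use the Frobenius inner product and norm and write $\|x\|_A^2=\langle x,Ax\rangle$. For a random process we set
$$\|x\|_T^2=\mathbb E\int_0^T\|x(t)\|^2dt.$$
Let $\Pi$ be the orthogonal projector onto $a^\perp$, let $\mathcal S_0=\{x:a^\top x=0\}$, and let $x_b=ab^\top/\|a\|^2$. The feasible set of (1) is $x_b+\mathcal S_0$.

A symmetric matrix $S$ is *admissible* if $Sa=0$ and $S$ is positive definite on $a^\perp$. Functions of $S$, including $S^{-1}$, are formed on $a^\perp$ and extended by zero on $a$.

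### B. Resource allocation problem

As in [1], we make the following assumption throughout.

**Assumption 1.** Every local cost is $\alpha$-strongly convex and $\beta$-smooth, and its minimizer has norm at most $c$.

Let $\kappa=\beta/\alpha$ and $\kappa_a=(\max_i a_i/\min_i a_i)^2$. By [1, Lemma 2], the solution $x^*$ of (1) satisfies
$$\|x_i^*\|\le c+\frac{\kappa a_i}{\|a\|^2}\big(\|b\|+c\|a\|_1\big)\le B:=c+\kappa\sqrt{\kappa_a}\Big(c+\frac{\|b\|}{\|a\|_1}\Big).\tag{2}$$
Put $g=\Pi\nabla f(x)$. Since $\Pi\nabla f(x^*)=0$, strong convexity and cocoercivity give, for feasible $x$,
$$\langle g,x-x^*\rangle\ge\max\{\alpha\|x-x^*\|^2,\ \|g\|^2/\beta\}.\tag{3}$$

### C. Network and replacements

The agents form a connected graph with $n\ge2$ nodes and edge set $\mathcal E$. The edges are activated by independent Poisson processes of rates $p_e>0$, with $\sum_ep_e=1$. We denote the activation times by $t_1<t_2<\cdots$.

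For $e=(i,j)$, let $q_e$ be the unit vector whose only nonzero entries are proportional to $a_j$ at $i$ and $-a_i$ at $j$, and let $Q^e=q_eq_e^\top$. For positive weights $w$, the matrix $L_w=\sum_ew_eQ^e$ is admissible. The choice $w=p$ gives the matrix $L_p$ of [1].

A newcomer inherits the state of the agent it replaces and brings a new cost. We consider two overlapping classes of replacement policies.

- A policy is *oblivious* if the costs are adapted to a filtration $(\mathcal G_t)$ that is independent of the activations. Replacement times and correlations are arbitrary. The $\sigma$-field $\mathcal G_t$ describes what is known about the costs at time $t$, and it may include future costs.
- A policy has *rate $r$* if the agents are replaced by independent Poisson processes of rate $r$. Each new cost is drawn from a distribution that may depend on the entire past, including the allocations.

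The sequence of events under a policy of rate $r$ follows the model of [1], with uniformly chosen replaced agents and $\rho_R=nr$ replacements per interaction.

### D. Pairwise algorithms

A *pairwise algorithm* starts from a fixed feasible point. It changes the allocation only when an edge is activated, and only at its endpoints. To preserve the budget, the update must have the form
$$x^+=x-q_e\varphi,\qquad \varphi\in\mathbb R^{1\times d}.$$
The transfer $\varphi$ may depend on all past events, on $\mathcal G_t$ and on private randomness. The algorithm is *distributed* if $\varphi$ is computed from data held by the two endpoints. RCD is the distributed rule $x^+=x-hQ^e\nabla f(x)$. We measure performance by
$$\mathrm{Err}=\limsup_{T\to\infty}\frac1T\|x-x^*\|_T^2 .$$
For a given oblivious policy, $\mathrm{OPT}$ is the infimum of $\mathrm{Err}$ over all pairwise algorithms.

Our uses of Itô's formula require $\mathbb E\sup_{t\le T}\|x(t)\|^2<\infty$. For the explicit algorithms below, this holds for all their variables because the updates have linear growth. It also holds for any algorithm with finite error. Indeed, each value $x(t_k)$ is kept for an independent unit exponential time, so $\mathbb E\sum_{t_k\le T}\|x(t_k)\|^2\le2\|x\|_{T+1}^2$.

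## III. The Optimal Norm in Closed Systems

We first construct the matrix that replaces $L_p$.

**Proposition 1.** *There is a unique positive weight vector $w$ such that $D:=L_w^{1/2}$ satisfies*
$$w_e\,q_e^\top D^{-1}q_e=p_e\qquad\text{for all }e\in\mathcal E.\tag{4}$$
*The nonzero eigenvalues $\mu_2\le\dots\le\mu_n$ of $D$ lie in $[\lambda_2,\lambda_n]$. If $q_e^\top L_p^{-1/2}q_e$ does not depend on $e$, then $D=L_p^{1/2}/\operatorname{tr}L_p^{1/2}$.*

*Proof.* We follow the contraction argument used for Lewis weights [12]. Let $\Theta(w)_e=p_e/(q_e^\top L_w^{-1/2}q_e)$. The map $A\mapsto A^{-1/2}$ reverses the semidefinite order, so $\Theta$ preserves the entrywise order. Moreover, $\Theta(tw)=\sqrt t\,\Theta(w)$. Hence $\Theta$ contracts the complete metric $\max_e|\log(w_e/w_e')|$ by a factor $1/2$, and it has a unique fixed point.

By (4), $w_e/p_e\in[\mu_2,\mu_n]$, so that $\mu_2L_p\preceq D^2\preceq\mu_nL_p$. This gives $\mu_2\lambda_2\le\mu_2^2$ and $\mu_n^2\le\mu_n\lambda_n$.

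Finally, if the numbers $q_e^\top L_p^{-1/2}q_e$ are all equal, then averaging them with weights $p_e$ shows that their value is $\operatorname{tr}L_p^{1/2}$. The vector $w=p/(\operatorname{tr}L_p^{1/2})^2$ then solves (4). ∎

The proof shows that iterating $\Theta$ computes $w$ at a geometric rate. From now on we write
$$h_e=\frac{w_e}{p_e}=\frac1{q_e^\top D^{-1}q_e}.$$

**Lemma 1.** *For every $y\in\mathcal S_0$,*
$$\sum_ep_e\min_\varphi\Big(\|y-q_e\varphi\|_{D^{-1}}^2-\|y\|_{D^{-1}}^2\Big)=-\|y\|^2,$$
*and the minimum for edge $e$ is attained at $\varphi=h_eq_e^\top D^{-1}y$.*

*Proof.* The bracket equals $h_e^{-1}\|\varphi-h_eq_e^\top D^{-1}y\|^2-h_e\|q_e^\top D^{-1}y\|^2$. Moreover,
$$\sum_ew_e\|q_e^\top D^{-1}y\|^2=\langle D^{-1}y,D^2D^{-1}y\rangle=\|y\|^2.\qquad∎$$

**Corollary 1.** *Without replacements, the minimum of $\mathbb E\int_0^\infty\|x-x^*\|^2dt$ over all pairwise algorithms is $\|x(0)-x^*\|_{D^{-1}}^2$.*

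*Proof.* Let $V=\|x-x^*\|_{D^{-1}}^2$. Lemma 1 gives $\|x-x^*\|_T^2\ge V(0)-\mathbb EV(T)$, with equality for the minimizing transfers. If the integral is finite, then $\liminf_T\mathbb EV(T)=0$. ∎

**Remark 1.** On the complete graph with equal weights and rates, $D=L_p=\Pi/(n-1)$, and the optimal update is $x^+=x-Q^e(x-x^*)$. For the costs $\frac\beta2\|x_i-\nu_i\|^2$, this is RCD with $h=1/\beta$. RCD is therefore exactly optimal in this closed system.

## IV. Optimal Error in Open Systems

Fix an oblivious policy. For an admissible $S$, define the forecast
$$z_S(t)=x_b+\mathbb E\Big[\int_0^\infty S\exp(-S\tau)\,x^*(t+\tau)\,d\tau\ \Big|\ \mathcal G_t\Big],\tag{5}$$
which is feasible and bounded, and let
$$\Phi(S)=\limsup_{T\to\infty}\frac1T\Big(\|x^*\|_T^2-\|z_S\|_T^2\Big).$$

**Theorem 1.** *For every oblivious policy, $\mathrm{OPT}=\Phi(D)$. The optimum is attained by*
$$x^+=x-h_eQ^eD^{-1}(x-z_D).\tag{6}$$

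*Proof.* We begin with an arbitrary admissible $S$ and write $z=z_S$. Let $Y(t)$ be a right-continuous version of the bounded martingale $\mathbb E[\int_0^\infty S\exp(-S\tau)x^*(\tau)d\tau\mid\mathcal G_t]$. Then
$$z(t)-x_b=\exp(St)\Big(Y(t)-\int_0^tS\exp(-S\tau)x^*(\tau)d\tau\Big).$$
Consequently,
$$dz=S(z-x^*)\,dt+dN,\tag{7}$$
where $N$ is a martingale in $\mathcal S_0$ with $N(0)=0$, bounded on bounded intervals. Since $N$ is independent of the activations, it almost surely has no jump at an activation time. Define the nondecreasing function
$$J_S(T)=\|z-x^*\|_T^2+\mathbb E\|N(T)\|_{S^{-1}}^2.$$
Itô's formula for the bounded process $\|z\|_{S^{-1}}^2$ gives
$$\mathbb E\|N(T)\|_{S^{-1}}^2=-2\,\mathbb E\int_0^T\langle z,z-x^*\rangle dt+O(1).$$
Hence $J_S(T)=\|x^*\|_T^2-\|z\|_T^2+O(1)$, and
$$\Phi(S)=\limsup_{T\to\infty}J_S(T)/T.\tag{8}$$

Now let $x$ be generated by (6) or by any algorithm with finite error, and set $V=\|x-z\|_{S^{-1}}^2$. We apply Itô's formula, using (7) and the identity
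$$-2\langle x-z,z-x^*\rangle=\|x-z\|^2+\|z-x^*\|^2-\|x-x^*\|^2.$$
This yields
$$\|x-x^*\|_T^2=J_S(T)+\mathbb EV(0)-\mathbb EV(T)+C_T,\tag{9}$$
where
$$C_T=\|x-z\|_T^2+\mathbb E\sum_{t_k\le T}\big(V(t_k)-V(t_k^-)\big).$$

Take $S=D$. By Lemma 1, $C_T\ge0$ for every algorithm, and $C_T=0$ for (6). Since $V\ge0$, the rule (6) has error at most $\Phi(D)$.

Conversely, a finite error implies $\int_0^{2T}\mathbb EV\,dt=O(T)$. There is thus a time $T'\in[T,T+\sqrt T]$ with $\mathbb EV(T')=O(\sqrt T)$. At this time, (9) gives $\|x-x^*\|_{T'}^2\ge J_D(T)-O(\sqrt T)$. Dividing by $T'$ and using (8), we obtain $\mathrm{Err}\ge\Phi(D)$. ∎

The formula is explicit for random newcomers. Suppose that the policy has rate $r$, and that the initial and all later costs at position $i$ are drawn independently from a fixed law. Let $\mathcal G_t$ contain only the past. As a function of the $n$ current costs, $x^*$ has a Hoeffding decomposition [13]
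$$x^*=\sum_{A\subseteq\{1,\dots,n\}}X_A.$$
Here $X_A$ depends only on the costs in $A$ and has zero mean with respect to each of them. Distinct terms are orthogonal, and $X_A\in\mathcal S_0$ for $A\ne\emptyset$.

**Corollary 2.** *For independent random costs,*
$$\mathrm{OPT}=\sum_{A\ne\emptyset}\mathbb E\Big[\|X_A\|^2-\big\|D(D+|A|r)^{-1}X_A\big\|^2\Big].\tag{10}$$
*In particular, if $f_i=\frac\alpha2\|x_i-\nu_i\|^2$ and $\mathbb E\|\nu_i-\mathbb E\nu_i\|^2=\sigma^2$ for all $i$, then*
$$\mathrm{OPT}=\sigma^2\sum_{l=2}^n\Big(1-\frac{\mu_l^2}{(\mu_l+r)^2}\Big).\tag{11}$$
*The same formulas give $\Phi(S)$ when $D$ is replaced by any admissible $S$.*

*Proof.* The conditional mean of $X_A$ vanishes as soon as one agent of $A$ is replaced. Therefore $\mathbb E[X_A(t+\tau)\mid\mathcal G_t]=\exp(-|A|r\tau)X_A(t)$, and
$$z_S=X_\emptyset+\sum_{A\neq\emptyset}S(S+|A|r)^{-1}X_A.$$
Orthogonality gives (10). For the quadratic costs, $x^*=x_b+\Pi\nu$, so only sets with $|A|\le1$ contribute, and (11) follows. ∎

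The same argument shows how RCD compares with the optimum.

**Proposition 2.** *Consider an oblivious policy with costs $\frac\alpha2\|x_i-\nu_i\|^2$. For every $h>0$, RCD satisfies $\mathrm{Err}\ge\frac12\Phi(h\alpha L_p)$.*

*Proof.* Here $g=\alpha(x-x^*)$. Take $S=h\alpha L_p$ in (9). Dropping the nonnegative term of order $h^2$, the activations change $V$ at a rate of at least
$$-2\langle x-x^*,x-z\rangle\ge-\|x-z\|^2-\|x-x^*\|^2.$$
Hence $C_T\ge-\|x-x^*\|_T^2$, and we conclude as in Theorem 1. ∎

## V. A Distributed Algorithm

The rule (6) uses the dense matrix $D^{-1}$ and a forecast of the global minimizer. We now approach its performance using only local gradients and pairwise messages.

### A. Description

Set
$$m=1+\Big\lceil\log_2\frac{\mu_n}{\mu_2}\Big\rceil,\qquad\delta=\frac1{48m},\qquad\epsilon=\frac1{32m\beta},$$
and let $\Gamma=\{2^l\delta\mu_2:0\le l<m\}$. For each $\gamma\in\Gamma$, agent $i$ stores vectors $u_i^\gamma$, $v_i^\gamma$ and $v_i^{\gamma,\eta}$, where $\eta\in\Gamma$ and $\eta\ge\gamma$. All of them start at zero. Between activations they follow the local equations
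$$\dot u_i^\gamma=-\gamma u_i^\gamma+\nabla f_i(x_i),\qquad\dot v_i^\gamma=-\gamma v_i^\gamma+u_i^\gamma,\qquad\dot v_i^{\gamma,\eta}=\eta(v_i^\gamma-v_i^{\gamma,\eta}).\tag{12}$$
When edge $e$ is activated, its endpoints exchange the vectors
$$y_i^\gamma=v_i^\gamma+\frac1m\sum_{\eta\ge\gamma}(v_i^\gamma-v_i^{\gamma,\eta})$$
and perform the updates
$$(u^\gamma)^+=u^\gamma-\delta^2h_eQ^ey^\gamma,\qquad x^+=x-\epsilon\delta^2h_eQ^e\sum_{\gamma\in\Gamma}\gamma y^\gamma.\tag{13}$$

This is a distributed pairwise algorithm. It uses $O(m^2)$ vectors of memory per agent and $m$ vectors per message. The gradient in (12) is constant between events, so these equations can be solved in closed form.

Agents need a clock and the precomputed constants, but no knowledge of $\alpha$ or of the policy. We assume that a newcomer inherits the auxiliary variables along with $x_i$.

The design can be read as follows. On average, channel $\gamma$ applies the matrix $\Lambda^2(\gamma^2+\Lambda^2)^{-1}$ to the gradient, where $\Lambda=\delta D$. The sum over the channels is a dyadic version of the square root formula [14]
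$$\Lambda=\frac2\pi\int_0^\infty\Lambda^2(\gamma^2+\Lambda^2)^{-1}d\gamma.$$
The variables $v^{\gamma,\eta}$ damp the noise caused by random activations at all frequencies, as in the relaxation models of viscoelasticity [15].

### B. Competitive analysis

The first lemma shows that the algorithm behaves like a gradient flow preconditioned by $D$.

**Lemma 2.** *Let $K=3840\kappa m^2$. Under any policy of Section II-C, the allocation generated by (12)–(13) can be written as*
$$x=\tilde x+\zeta,\qquad\tilde x(t)=x(0)-S\int_0^tg\,d\tau-M(t).\tag{14}$$
*Here $S$ is admissible and commutes with $D$, the martingale $M$ is a compensated sum of jumps in $\mathcal S_0$ at activation times, and for all $T$,*
$$\alpha S\succeq\frac DK,\qquad\|\zeta\|_T\le\frac{\|g\|_T}{4\beta},\qquad\mathbb E\|M(T)\|_{S^{-1}}^2\le\frac{\|g\|_T^2}{2\beta}.\tag{15}$$

*Proof.* See Appendix B. ∎

The second lemma compares any such algorithm with an arbitrary feasible trajectory.

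**Lemma 3.** *Suppose that an algorithm has the properties stated in Lemma 2 for some $K\ge\kappa$. Let $z$ be a bounded feasible process with $dz=D\chi\,dt+dN$, where $\chi$ is bounded and $N$ is a martingale that starts at zero and does not jump at activation times. Then*
$$\|x-x^*\|_T^2\le2KZ+23K^2A^2,$$
*where*
$$Z=\mathbb E\|x(0)-z(0)\|_{D^{-1}}^2+\mathbb E\|N(T)\|_{D^{-1}}^2,\qquad A^2=\|z-x^*\|_T^2+\|\chi\|_T^2.$$

*Proof.* Define $Y\ge0$ by $\alpha Y^2=\mathbb E\int_0^T\langle g,x-x^*\rangle dt$. By (3) and (15),
$$\|x-x^*\|_T\le Y,\qquad\|g\|_T^2\le\alpha\beta Y^2,\qquad\|\zeta\|_T\le Y/4.$$
We also have $S^{-1}\preceq\alpha KD^{-1}$. Since $S$ and $D$ commute, the operator norm of $S^{-1}D$ is at most $\alpha K$.

The martingales $M$ and $N$ have zero covariation. Itô's formula for the nonnegative process $\|\tilde x-z\|_{S^{-1}}^2$ therefore gives
$$2\,\mathbb E\int_0^T\langle g+S^{-1}D\chi,\ \tilde x-z\rangle dt\le\alpha KZ+\frac{\alpha Y^2}2.$$
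Substitute $\tilde x-z=(x-x^*)-\zeta-(z-x^*)$ and apply the Cauchy–Schwarz inequality. Using $2\|g\|_T\|\zeta\|_T\le\alpha Y^2/2$ and dividing by $\alpha$, we get
$$2Y^2\le KZ+Y^2+2\sqrt\kappa\,AY+\tfrac52KAY+KA^2.$$
Since $\sqrt\kappa\le K$ and $\frac92KAY\le\frac12Y^2+\frac{81}8K^2A^2$, the claim follows. ∎

**Theorem 2.** *For every connected graph, all weights and activation rates, and every oblivious policy, the algorithm (12)–(13) satisfies*
$$\mathrm{Err}\le46K^2\,\mathrm{OPT}\le C\kappa^2\log^4\!\Big(\frac{2\lambda_n}{\lambda_2}\Big)\,\mathrm{OPT},$$
*where $C$ is an absolute constant.*

*Proof.* Apply Lemma 3 with $z=z_D$. By (7), we may take $\chi=z-x^*$, which gives $\|x-x^*\|_T^2\le46K^2J_D(T)+O(1)$. We conclude by (8), Theorem 1 and the bound $\mu_n/\mu_2\le\lambda_n/\lambda_2$ of Proposition 1. ∎

**Remark 2.** The algorithm does not depend on the filtration $(\mathcal G_t)$. Theorem 2 thus remains valid when $\mathrm{OPT}$ is computed for a central controller that knows all future replacements and costs. In a closed system, Lemma 3 with $z=x^*$ shows that the algorithm is within a factor $2K$ of the optimum of Corollary 1, for every initial condition.

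## VI. Adversarial Replacements

We now allow the newcomers to be chosen in response to the allocation. For an admissible $S$, define
$$G_S=r(r+S)^{-1},\qquad\mathcal J(S)=\operatorname{tr}G_S+\|G_S\|_{\infty\to2}^2,$$
where $\|G\|_{\infty\to2}$ is the maximum of $\|Gy\|$ over $n\times d$ matrices $y$ whose rows have norm at most one.

**Theorem 3.** *Let $r>0$.*

1. *There is an oblivious policy of rate $r$ under which every pairwise algorithm has $\mathrm{Err}\ge\frac{c^2}5\mathcal J(D)$.*
2. *Under every policy of rate $r$, the algorithm (12)–(13) has $\mathrm{Err}\le400K^2\kappa^2\kappa_a^2B^2\mathcal J(D)$. The centralized rule $x^+=x-\frac{h_e}{2\beta}Q^eD^{-1}\nabla f(x)$ satisfies the same bound with $K=2\kappa$.*
3. *For every $h>0$, there is an oblivious policy of rate $r$ under which RCD has $\mathrm{Err}\ge\frac{c^2}{10}\mathcal J(h\alpha L_p)$.*

*Proof. Lower bounds.* Fix an admissible $S$ and write $G=G_S$, so that $r(\Pi-G)=SG$. By Theorem 1 and Proposition 2, it suffices to find a policy with costs $\frac\alpha2\|x_i-\nu_i\|^2$ and $\Phi(S)\ge\frac{c^2}5\mathcal J(S)$. We use one of two policies.

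In the first, each $\nu_i$ is a fixed vector of norm $c$ multiplied by an independent uniform sign. Corollary 2 gives
$$\Phi(S)=c^2\operatorname{tr}(2G-G^2)\ge c^2\operatorname{tr}G.$$

In the second, let $\bar\nu$ attain $\|G\|_{\infty\to2}$, and let a sign $\theta(t)$ flip at rate $r/2$. A newcomer at position $i$ receives $\nu_i=c\theta\bar\nu_i$. We start the finite Markov chain $(\theta,\nu)$ in a stationary distribution and let $\mathcal G_t$ be its past. The drifts of $\theta$ and $\nu$ are $-r\theta$ and $r(c\theta\bar\nu-\nu)$. Hence
$$\mathbb E[\theta\nu]=\tfrac c2\bar\nu,\qquad\mathbb E[\nu(t+\tau)\mid\mathcal G_t]=\exp(-r\tau)\big(\nu(t)+r\tau c\,\theta(t)\bar\nu\big).$$
By (5), $z_S-x^*=-G\nu+c\theta\,G(\Pi-G)\bar\nu$. Jensen's inequality gives
$$\mathbb E\|z_S-x^*\|^2\ge\big\|\mathbb E[\theta(z_S-x^*)]\big\|^2=c^2\big\|(\tfrac12G-G^2)\bar\nu\big\|^2.$$
The flips of $\theta$ contribute to $\mathbb E\|N(T)\|_{S^{-1}}^2$ at the rate
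$$\tfrac r2\,\big\|2c\,G(\Pi-G)\bar\nu\big\|_{S^{-1}}^2=2c^2\langle\bar\nu,(G^3-G^4)\bar\nu\rangle.$$
Adding the two terms and using (8), we obtain
$$\Phi(S)\ge c^2\langle\bar\nu,(\tfrac14G^2+G^3-G^4)\bar\nu\rangle\ge\tfrac{c^2}4\|G\|_{\infty\to2}^2.$$
The larger of the two lower bounds is at least $\frac{c^2}5\mathcal J(S)$.

*Upper bounds.* By (4), the centralized rule satisfies (14)–(15) with $S=D/(2\beta)$, $\zeta=0$ and $K=2\kappa$. Lemma 3 therefore applies to both algorithms.

Let $\xi^i$ be the jump that $x^*$ would make if agent $i$ were replaced at the current time. By (2), $\|\xi_i^i\|\le2B$. Let $\lambda$ be the corresponding change of the Lagrange multiplier, so that $\nabla f_j(x_j^*)$ changes by $a_j\lambda$ for $j\ne i$. Cocoercivity and the budget constraint give
$$\frac{\|\lambda\|^2}\beta\sum_{j\ne i}a_j^2\le\sum_{j\ne i}a_j\langle\lambda,\xi_j^i\rangle=-a_i\langle\lambda,\xi_i^i\rangle\le2a_iB\|\lambda\|.$$
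Put $U=4\kappa\kappa_aB$. Strong convexity then yields
$$\|\xi_j^i\|\le\frac{a_j\|\lambda\|}\alpha\le\frac U{2(n-1)}\qquad(j\ne i).$$

Take $G=G_D$ and $z=x^*-Gx^*$, and let $\bar{\mathbb E}$ denote the average over the newcomer's cost. The jumps of $z$ are $(\Pi-G)\xi^i$, so Lemma 3 applies with $\chi=G\sum_i\bar{\mathbb E}\xi^i$. Each row of $\sum_i\bar{\mathbb E}\xi^i$ has norm at most $U$, and $B\le U/4$. Therefore
$$A^2\le\tfrac{17}{16}U^2\|G\|_{\infty\to2}^2\,T.$$
The quantity $\mathbb E\|N(T)\|_{D^{-1}}^2$ grows at the expected value of the rate
$$r\sum_i\bar{\mathbb E}\|(\Pi-G)\xi^i\|_{D^{-1}}^2\le\sum_i\bar{\mathbb E}\|\xi^i\|_G^2\le\sum_i\Big(8B^2G_{ii}+\frac{U^2\operatorname{tr}G}{2(n-1)}\Big)\le\tfrac32U^2\operatorname{tr}G.$$
For the second inequality, we split $\xi^i$ into row $i$ and the other rows, and bound the largest eigenvalue of $G$ by its trace. Lemma 3 now gives $\mathrm{Err}\le25K^2U^2\mathcal J(D)$. ∎

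Suppose that $\kappa$, $\kappa_a$ and $\|b\|/(c\|a\|_1)$ are bounded. Then the optimal worst-case error is of order $c^2\mathcal J(D)$, with constants independent of the graph and of $r$. The trace is the error caused by independent newcomers, and the second term is what coordinated newcomers can add.

**Example.** Consider the torus of fixed dimension $k$ and side $\ell\ge3$, with $n=\ell^k$ and equal weights and rates. By symmetry, the last case of Proposition 1 applies. The nonzero eigenvalues of $L_p$ and $D$ are of orders $|j|^2/(n\ell^2)$ and $|j|/(n\ell)$ respectively, where $j\in\mathbb Z^k$ and $0<\|j\|_\infty\le\ell/2$. Testing with a slowest cosine mode shows that $\|G\|_{\infty\to2}^2$ has the order of $n$ times the squared largest eigenvalue of $G$.

Theorem 3 then gives the following orders for the worst-case error per agent, in units of $c^2$. The last column is a lower bound for all $h\le2/\beta$.

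| Graph | Optimum, for $\rho_R\le\ell^{-1}$ | RCD, for $\rho_R\le\ell^{-2}$ |
|---|---|---|
| Ring | $\rho_R\log n+\rho_R^2n^2$ | $\rho_Rn+\rho_R^2n^4$ |
| Torus, $k=2$ | $\rho_R+\rho_R^2n$ | $\rho_R\log n+\rho_R^2n^2$ |
| Torus, $k\ge3$ | $\rho_R+\rho_R^2n^{2/k}$ | $\rho_R+\rho_R^2n^{4/k}$ |

On a ring with $\rho_R=n^{-2}$, the error per agent of RCD thus stays bounded away from zero, while that of (12)–(13) is $O(c^2n^{-2}\log^5n)$.

## VII. Conclusion

We have computed the optimal error of pairwise resource allocation in open systems. It is determined by the matrix $D$ of Proposition 1, which plays for the best algorithm the role that $L_p$ plays for RCD. A distributed algorithm attains this optimum up to a polylogarithmic factor for a fixed condition number.

We do not know whether the logarithmic factor is necessary, and we have not optimized the constants or the dependence on $\kappa$. The lower bounds also cover newcomers that arrive without memory, but the distributed algorithm relies on the inheritance of its auxiliary variables. Removing this assumption is left open.

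## Appendix

### A. Estimates for one channel

Fix $\gamma\in\Gamma$ and a nonzero eigenvalue $\Omega$ of $\Lambda=\delta D$. By construction, $\Gamma$ has a point in $[\Omega,2\Omega)$. Put $\Sigma^2=\gamma^2+\Omega^2$ and
$$\Psi(s)=1+\frac1m\sum_{\eta\ge\gamma}\frac s{s+\eta},\qquad\Delta(s)=(s+\gamma)^2+\Omega^2\Psi(s).$$
Define the strictly proper transfer functions
$$F(s)=\frac{\Omega\Psi(s)}{\Delta(s)},\qquad R(s)=\frac{\Omega\,(F(0)-F(s))}s=\frac{\Omega^2}{\Sigma^2\Delta(s)}\Big(s+2\gamma-\frac{\gamma^2}m\sum_{\eta\ge\gamma}\frac1{s+\eta}\Big).$$
We write $\|F\|_\infty=\sup_\omega|F(i\omega)|$ and $\|F\|_2^2=\frac1{2\pi}\int_{\mathbb R}|F(i\omega)|^2d\omega$.

**Lemma 4.** *The functions $F$ and $R$ are stable, and*
$$\|F\|_\infty\le\frac2\gamma,\qquad\|R\|_\infty\le\frac4\gamma,\qquad\|F\|_2^2\le\frac{12m}\Omega,\qquad\|R\|_2^2\le\frac{33m}\Omega.$$

*Proof.* For $\operatorname{Re}s\ge0$,
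$$\operatorname{Im}\Delta(s)=\operatorname{Im}s\cdot\Big(2(\operatorname{Re}s+\gamma)+\frac{\Omega^2}m\sum_{\eta\ge\gamma}\frac\eta{|s+\eta|^2}\Big).\tag{16}$$
Moreover, $\Delta(s)>0$ for real $s\ge0$. Hence $\Delta$ has no zero in the closed right half-plane, which proves stability.

Now let $s=i\omega$. Then $|\Psi|\le2$ and $\operatorname{Re}\Psi\ge1$, so $\operatorname{Re}\Delta\ge\Sigma^2-\omega^2$. By (16), $|\operatorname{Im}\Delta|\ge2\gamma|\omega|$. If $t=\omega^2/\Sigma^2\le1$, it follows that
$$|\Delta|^2\ge\gamma^2\Sigma^2\big((1-t)^2+4t\big)\ge\gamma^2\Sigma^2.$$
If $t>1$, the imaginary part alone gives this bound. Thus $|\Delta|\ge\max\{\gamma\Sigma,2\gamma|\omega|\}$ for all $\omega$. Together with
$$|F|\le\frac{2\Omega}{|\Delta|},\qquad|R|\le\frac{\Omega^2(|\omega|+3\gamma)}{\Sigma^2|\Delta|},\tag{17}$$
this proves the two uniform bounds.

The function $(1/\Delta(0)-1/\Delta(s))/s$ is stable, and its impulse response starts at $1/\Delta(0)=\Sigma^{-2}$. Fourier inversion of its real part gives
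$$\frac1\pi\int_{\mathbb R}\frac{\operatorname{Im}\Delta(i\omega)}{\omega\,|\Delta(i\omega)|^2}\,d\omega=\frac1{\Sigma^2}.\tag{18}$$
The integrand is nonnegative by (16).

For $|\omega|\le2\Omega$, we have $\operatorname{Im}\Delta/\omega\ge\Omega/(5m)$. If $\gamma\ge\Omega$, this follows from the first term in (16). Otherwise, it follows from the term with $\eta\in[\Omega,2\Omega)$. Hence (18) yields
$$\frac1{2\pi}\int_{|\omega|\le2\Omega}\frac{d\omega}{|\Delta|^2}\le\frac{5m}{2\Omega^3}.$$
For $|\omega|>2\Omega$, we have $|\Delta|\ge\omega^2-2\Omega^2\ge\omega^2/2$. Finally, (17) and $\gamma\Omega/\Sigma^2\le1/2$ give $|R|\le(|\omega|+\frac32\Omega)/|\Delta|$. Integrating over the two ranges, we obtain
$$\|F\|_2^2\le\frac{10m}\Omega+\frac2{3\pi\Omega}\le\frac{12m}\Omega,\qquad\|R\|_2^2\le\frac{245m}{8\Omega}+\frac{49}{8\pi\Omega}\le\frac{33m}\Omega.\qquad∎$$

### B. Proof of Lemma 2

The components of the auxiliary variables along $a$ do not affect (13). We may therefore project these variables by $\Pi$ and replace $\nabla f$ by $g$. Let $\mathcal N_e$ count the activations of $e$, and define $\phi^\gamma$ and the martingale $W^\gamma$, both starting at zero, by
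$$d\phi^\gamma=\delta^2\sum_eh_eQ^ey^\gamma\,d\mathcal N_e=\Lambda^2y^\gamma dt+dW^\gamma.$$
Then $x=x(0)-\epsilon\sum_\gamma\gamma\phi^\gamma$.

*a) Noise bound.* Suppose that $0\preceq P\preceq\vartheta\Lambda^{-1}$ for some $\vartheta>0$. By (4), $q_e^\top Pq_e\le\vartheta/(\delta h_e)$. Consequently,
$$\mathbb E\|W^\gamma(T)\|_P^2=\delta^4\,\mathbb E\int_0^T\sum_ep_eh_e^2\,(q_e^\top Pq_e)\,\|q_e^\top y^\gamma\|^2dt\le\vartheta\delta\,\|\Lambda y^\gamma\|_T^2.\tag{19}$$

We let a transfer function $H$ that depends on $\Omega$ act on each eigenspace of $\Lambda$, and we denote its action by $H*$. Causality and Parseval's identity give
$$\|H*g\|_T\le\max_\Omega\|H\|_\infty\,\|g\|_T.$$
Suppose that $\|H\|_2^2\le\vartheta/\Omega$ for every $\Omega$. The matrix impulse response $\mathsf h$ then satisfies $\int_0^\infty\mathsf h(t)^2dt\preceq\vartheta\Lambda^{-1}$. The Itô isometry, Fubini's theorem and (19) give
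$$\|H*dW^\gamma\|_T^2\le\vartheta\delta\,\|\Lambda y^\gamma\|_T^2.\tag{20}$$

*b) Size of the messages.* By (12)–(13), $y^\gamma$ is the response of $\Psi(s)/(s+\gamma)^2$ to the input $g\,dt-d\phi^\gamma$. Solving the feedback loop on each eigenspace gives
$$\Lambda y^\gamma=F_\gamma*(g\,dt-dW^\gamma),\tag{21}$$
where the subscript indicates the channel. Lemma 4 and (20) imply
$$\|\Lambda y^\gamma\|_T\le\frac2\gamma\|g\|_T+\sqrt{12m\delta}\,\|\Lambda y^\gamma\|_T.$$
These norms are finite and $\sqrt{12m\delta}=1/2$. Therefore
$$\gamma\|\Lambda y^\gamma\|_T\le4\|g\|_T.\tag{22}$$

*c) Decomposition.* We have $\Omega F(s)=\Omega^2/\Sigma^2-sR(s)$. Multiplying (21) by $\Lambda$, integrating and adding $W^\gamma$ gives
$$\phi^\gamma=\Lambda^2(\gamma^2+\Lambda^2)^{-1}\int_0^tg\,d\tau+\gamma^2(\gamma^2+\Lambda^2)^{-1}W^\gamma-R_\gamma*(g\,dt-dW^\gamma).$$
Thus (14) holds with
$$S=\epsilon\sum_\gamma\gamma\Lambda^2(\gamma^2+\Lambda^2)^{-1},\qquad M=\epsilon\sum_\gamma\gamma^3(\gamma^2+\Lambda^2)^{-1}W^\gamma,\qquad\zeta=\epsilon\sum_\gamma\gamma R_\gamma*(g\,dt-dW^\gamma).$$

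*d) Verification of (15).* For each eigenvalue $\Omega$, the term of $S$ with $\gamma\in[\Omega,2\Omega)$ is at least $\frac25\epsilon\Omega$. Hence
$$S\succeq\tfrac25\epsilon\Lambda=\frac D{3840m^2\beta},$$
which is the first inequality. By Lemma 4, (20) and (22),
$$\|\zeta\|_T\le\epsilon m\big(4+4\sqrt{33m\delta}\big)\|g\|_T\le8\epsilon m\|g\|_T=\frac{\|g\|_T}{4\beta}.$$
Finally, the matrices $\gamma^2(\gamma^2+\Lambda^2)^{-1}$ are contractions that commute with $S$, and $S^{-1}\preceq\frac5{2\epsilon}\Lambda^{-1}$. The triangle inequality, (19) and (22) give
$$\mathbb E\|M(T)\|_{S^{-1}}^2\le\epsilon^2\,\frac{5\delta}{2\epsilon}\,(4m)^2\|g\|_T^2=\tfrac56\epsilon m\,\|g\|_T^2\le\frac{\|g\|_T^2}{2\beta}.\qquad∎$$
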